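# One-armed bandit problems with arbitrarily distributed covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar (1991) proved that the myopic rule is asymptotically optimal in a discounted Bayesian one-armed bandit, provided the covariate has a continuous density and the new treatment suits some patients at every parameter value. We remove both requirements. For every covariate distribution we determine the minimal regret to first order and give an explicit rule that attains it. Atoms in the covariate distribution can make the myopic rule suboptimal by an arbitrarily large factor. If the new treatment may suit nobody, the minimal regret has the order of a squared logarithm. Its coefficient is proportional to $(\beta+4)/(4\beta+8)$ when the distribution has exponent $\beta$ at its most favorable edge.

*Key words and phrases.* Sequential allocation, covariate, Bayes regret, myopic policy, price of information.

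## 1. Introduction

**1.1. Statement of the problem.** Patients are treated one at a time, each after a covariate $X$ has been recorded. The behavior of a standard treatment is known, while that of a new treatment depends on an unknown parameter $\theta$. Rewards are discounted by a factor $\alpha$. Throughout,
$$N=1/(1-\alpha),\qquad L=\ln N .$$
We seek the minimal Bayes regret as $\alpha\to1$, and a rule that attains it.

**1.2. Rationale for arbitrary covariate distributions.** Theorems 1 and 2 of Sarkar (1991) state that the minimal regret and the myopic regret are both asymptotic to $\bar cL$. They require a bounded continuous covariate density, no ties between the treatments (Condition 5a there), and a positive fraction of patients who prefer the new treatment under every prior (Condition 5b).

A severity score with finitely many values has no density. Condition 5b excludes the possibility that the new treatment helps nobody, which is often the question a trial is meant to answer. Without these conditions, learning is no longer a free by-product of treating each patient as well as possible.

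**1.3. Summary of results.** We work in a one-parameter exponential family in which each patient has a break-even value of $\theta$. The covariate space and distribution are arbitrary, subject to finite expected rewards.

Theorem 1 shows that the minimal regret is asymptotic to an integral of nonsequential normal decision problems. It is attained by adding to the myopic index a bonus found from one scalar equation. Theorems 2 and 3 evaluate the integral and compare it with the myopic regret. Sarkar's constant and the squared-logarithmic constant of the problem without covariates both appear as special cases.

Section 2 defines the rule and Section 3 states the results. Section 4 contains the reduction to normal problems, and Section 5 proves the theorems. Two estimation lemmas are proved in the Appendix.

**1.4. Summary of references.** Woodroofe (1979) introduced the model and proved asymptotic optimality of the myopic rule for a location family. Sarkar (1991) treated exponential families. Without covariates, Lai (1987) obtained the exact squared-logarithmic Bayes risk, and Chang and Lai (1987) studied discounting.

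Goldenshluger and Zeevi (2009) obtained minimax rates for Woodroofe's model under margin conditions. They point out that Sarkar's Conditions 5a and 5b greatly simplify the conflict between exploration and exploitation. Bastani, Bayati and Khosravi (2021) proved rate optimality of greedy rules under covariate diversity. Raghavan, Slivkins, Vaughan and Wu (2023) proved Bayes optimality up to polylogarithmic factors for smoothed covariates. Singhvi, Zou and Bhattacharjee (2026) found the exact Bayes regret for Gaussian covariates when the horizon is proportional to the dimension. Several of these works allow more arms or parameters than we do. To our knowledge, no earlier result gives the first-order Bayes regret for an unrestricted covariate distribution.

Several of our tools are borrowed. Minimizing a ratio of regret to information is the idea of information-directed sampling (Russo and Van Roy, 2018; Kirschner, Lattimore, Vernade and Szepesvári, 2021), although our ratio is unsquared and uses Fisher information. Reducing a ratio to a scalar equation is the device of Dinkelbach (1967). Stopping at a prescribed observed information follows Lai and Siegmund (1983). Normal limit experiments go back to Le Cam and were applied to treatment choice by Hirano and Porter (2009). Lemma 3 uses the randomization of Thompson (1933) and a Calderón–Zygmund selection of dyadic intervals.

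## 2. Mathematical formulation

**2.1. The model.** The covariate takes values in a Polish space $\mathscr X$ and has a known distribution $F$. As in Sarkar (1991), we subtract the expected standard reward, so that the standard treatment pays $0$ and the new one pays $Y$. Given $\theta$, the pairs $(X_k,Y_k)$ are independent copies of $(X,Y)$. Put
$$\mu(x,\theta)=E_\theta[Y\mid X=x],\qquad \nu(\theta)=\int\mu(x,\theta)^+\,dF(x).$$
A bar denotes integration over $\theta$, as in $\bar\mu(x,\pi)=\int\mu(x,\theta)\,d\pi(\theta)$. An $E$ without subscript includes integration over the prior.

**2.2. Policies and their regret.** Let $\mathscr F_k$ be generated by the data on the first $k$ patients and by any independent randomization. Let $\pi_k$ be the posterior given $\mathscr F_k$. A policy $\delta$ uses $\mathscr F_{k-1}$ to choose a set $A_k\subset\mathscr X$. If $X_k\in A_k$, then $\delta_k=1$ and $Y_k$ is observed; otherwise $\delta_k=0$. The loss from a set $A$ is
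$$D(A,\theta)=\int_A\mu^-\,dF+\int_{A^c}\mu^+\,dF=\nu(\theta)-\int_A\mu\,dF. \tag{1}$$
The regret and the minimal regret are
$$R_\alpha(\delta)=\sum_{k\ge1}\alpha^{k-1}E\,D(A_k,\theta),\qquad R^*_\alpha=\inf_\delta R_\alpha(\delta). \tag{2}$$
The myopic rule $\delta^0$ takes $A_k=\{x:\bar\mu(x,\pi_{k-1})>0\}$.

**2.3. Construction of the policy.** Let $\iota(x,y)$ be the Fisher information of one response at covariate $x$ and parameter value $y$. Put $J(A,y)=\int_A\iota(x,y)\,dF(x)$. For $f>0$, define the *price of information* $\lambda=\lambda(\pi,y,f)$ by
$$\int\{\bar\mu(x,\pi)+\lambda\iota(x,y)\}^+\,dF(x)+\lambda f=\bar\nu(\pi). \tag{3}$$
The left side is continuous, strictly increasing and unbounded in $\lambda$, and is at most $\bar\nu(\pi)$ at $\lambda=0$. So there is a unique root $\lambda\ge0$. By (1) and (3),
$$\lambda=\min_A\frac{\bar D(A,\pi)}{J(A,y)+f},\quad\text{attained at }A=\{x:\bar\mu(x,\pi)+\lambda\iota(x,y)>0\}. \tag{4}$$

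Let $\hat\theta_k$ be the maximum likelihood estimator, specified in Section 3.1. Put
$$T_0=1,\qquad T_k=T_{k-1}+\delta_k\iota(X_k,\hat\theta_{k-1}),\qquad f_k=\frac{T_{k-1}}{NL^2},$$
and $\lambda_k=\lambda(\pi_{k-1},\hat\theta_{k-1},f_k)$. Our rule is
$$\delta_k^*=1\quad\text{if and only if}\quad\bar\mu(X_k,\pi_{k-1})+\lambda_k\,\iota(X_k,\hat\theta_{k-1})>0. \tag{5}$$

## 3. One-parameter exponential family model

**3.1. Assumptions.**

CONDITION 1. The prior has a positive continuous density $\xi$ on $\Theta=[a,b]$.

CONDITION 2. Given $X=x$, the response has density $\exp\{\theta t(x,\cdot)-\psi(x,\theta)\}$ with respect to a $\sigma$-finite measure that may depend on $x$. The family is defined on a neighborhood of a compact interval $\Theta_1$ whose interior contains $\Theta$. On $\mathscr X\times\Theta_1$, the function $\iota=\partial^2\psi/\partial\theta^2$ is bounded away from $0$ and $\infty$, and is continuous in $\theta$ uniformly in $x$.

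CONDITION 3. For $\theta\in\Theta$, $\mu(x,\theta)=w(x,\theta)\{\theta-\zeta(x)\}$. Here $w$ is continuous in $\theta$ and lies between two positive constants, and $\int|\zeta|\,dF<\infty$.

CONDITION 4. $F\{a<\zeta<b\}>0$.

We maximize the likelihood over $\Theta_1$, with $\hat\theta_k=a$ until a response is seen. Outside $\Theta_1$ we extend $\iota(x,\cdot)$ by its endpoint values. The distribution of the break-even value $\zeta(X)$, and its lower edge, are
$$H(z)=F\{\zeta\le z\},\qquad z_0=\inf\{z:H(z)>0\}.$$

REMARK 3.1. Integrability of $\zeta$ says only that $\mu$ is integrable. If Condition 4 fails, the better treatment is known for every patient and $R^*_\alpha=0$. In the present notation, Sarkar's Condition 5a says that $H$ has no atom in $\Theta$, and Condition 5b says that $z_0<a$. We assume neither.

REMARK 3.2. Our conditions on the response and the prior are in some respects stronger than Sarkar's. We require a single sign change of $\mu$ in $\theta$ rather than in $x$, bounds on $w$ and $\iota$ rather than moment conditions, and positivity and continuity of $\xi$ up to the endpoints.

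**3.2. Examples.** Up to signs, Woodroofe's model with normal errors is $Y\sim N(\theta-x,\sigma^2)$. Here $\zeta(x)=x$, $w=1$ and $\iota=\sigma^{-2}$.

Sarkar's Example 1 is $Y\sim N(x\theta-1,x^2)$ with $x>0$ and $a>0$. Here $\iota=1$. Condition 3 holds for every $F$ with finite mean: take $\zeta(x)=1/x$ on $[1/(2b),2/a]$, $\zeta(x)=2b$ below this interval, and $\zeta(x)=-x$ above it.

**3.3. Results.** Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $\phi_n$ be the $N(0,1/n)$ density, for real $n\ge1$. Put $G(u)=E(u+Z)^+=\phi(u)+u\Phi(u)$. We shall use
$$G(u)=u^++G(-|u|),\qquad \int_0^\infty G(-u)\,du=\int_0^\infty u\Phi(-u)\,du=\tfrac14 .$$
Define
$$r_{n,f}(y)=\min_A\frac{\int_\Theta D(A,\theta)\phi_n(y-\theta)\xi(\theta)\,d\theta}{J(A,y)+f}, \tag{6}$$
$$\mathcal R(n,f)=\int_{\mathbb R}r_{n,f}(y)\,dy,\qquad \Lambda(M)=\int_1^M\mathcal R(n,n/M)\,dn.$$
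Suppose that a single observation $y\sim N(\theta,1/n)$ has marginal density $p_n(y)$ and gives the posterior $\pi_{n,y}$. Then $r_{n,f}(y)=p_n(y)\lambda(\pi_{n,y},y,f)$, so $\Lambda$ is computed from (3) by integration.

Conditions 1–4 are assumed from now on, and limits in the theorems are as $\alpha\to1$.

**THEOREM 1.** *For every covariate distribution,*
$$R_\alpha(\delta^*)\sim R_\alpha^*\sim\Lambda(N).$$

To evaluate $\Lambda$ when $H(a)>0$, put
$$J_-(z)=\int_{\zeta<z}\iota(x,z)\,dF,\qquad J_+(z)=\int_{\zeta\le z}\iota(x,z)\,dF,\qquad W(z)=\int_{\zeta=z}w(x,z)\,dF.$$
Let $\mathcal Z$ be the set of atoms of $H$ in $(a,b)$. For $z\in\mathcal Z$ and $u\in\mathbb R$, let $\lambda_z(u)>0$ be the root of
$$\lambda J_-(z)+\int_{\zeta=z}\{uw(x,z)+\lambda\iota(x,z)\}^+\,dF=W(z)G(u). \tag{7}$$
Define
$$c_*=\frac12\int_{\zeta\in(a,b)\setminus\mathcal Z}\frac{\xi(\zeta)w(x,\zeta)}{J_-(\zeta)}\,dF+\sum_{z\in\mathcal Z}\xi(z)\int_{\mathbb R}\lambda_z(u)\,du,$$
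$$c_0=\frac14\int_{a<\zeta<b}\xi(\zeta)w(x,\zeta)\left\{\frac1{J_-(\zeta)}+\frac1{J_+(\zeta)}\right\}dF.$$

**THEOREM 2.** *If $H(a)>0$, then $R^*_\alpha\sim c_*L$ and $R_\alpha(\delta^0)\sim c_0L$. Moreover $0<c_*\le c_0$, and $c_*=c_0$ if and only if $H$ has no atom in $(a,b)$.*

**THEOREM 3.** *Suppose that $H(a)=0$, so that $a\le z_0<b$.*

(i) *$R^*_\alpha/L\to\infty$ and $R^*_\alpha=O(L^2)$.*

(ii) *If $z_0>a$, then $R^*_\alpha$ has exact order $L^2$, whereas $R_\alpha(\delta^0)$ has exact order $N$.*

(iii) *Let $H(z_0+u)$ be regularly varying as $u\downarrow0$, with index $\beta\in[0,\infty)$. Suppose that $w(x,\theta)\to w_0$ and $\iota(x,\theta)\to\iota_0$ as $(\zeta(x),\theta)\to(z_0,z_0)$. With $\kappa=\xi(z_0)w_0/\iota_0$,*
$$\frac{R^*_\alpha}{L^2}\longrightarrow
\begin{cases}\kappa\,\dfrac{\beta+4}{4(\beta+2)},&z_0>a,\\[3mm]
\kappa\,\dfrac{\beta}{4(\beta+2)},&z_0=a.\end{cases}$$

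**3.4. Comments.** When Sarkar's conditions also hold, the substitution $\theta=\zeta(x)$ turns $c_*=c_0$ into the constant $\bar c$ given by (12) and (25) of that paper. Theorem 2 shows that a density is unnecessary for the optimality of the myopic rule, while the absence of interior ties is necessary.

The case $\beta=0$, $z_0>a$ includes the problem without covariates, where the coefficient $1/2$ agrees with Lai (1987). As $\beta$ grows, the coefficient decreases to $1/4$.

Unlike the myopic rule, $\delta^*$ uses $F$ and $\alpha$. We do not determine the myopic regret in the boundary case $z_0=a$, $H(a)=0$.

**3.5. Illustration.** Let $Y\sim N(\theta-x,1)$, with $\theta$ uniform on $[0,1]$. The theorems give the following leading terms.

| Distribution of $X$ | Optimal rule and $\delta^*$ | Myopic rule |
|---|---|---|
| Uniform on $[-1,1]$ | $\frac12(\ln2)L$ | $\frac12(\ln2)L$ |
| $-1$ with probability $p\in(0,1)$, otherwise $\frac12$ | $c_*L$, with $c_*\le\ln(1/p)$ | $\frac{1-p^2}{4p}L$ |
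| Uniform on $[0,1]$ | $L^2/12$ | not determined |
| Uniform on $[\frac12,1]$ | $5L^2/12$ | order $N$ |
| Degenerate at $\frac12$ | $L^2/2$ | order $N$ |

The bound in the second row follows by integrating
$$\lambda_{1/2}(u)=(1-p)\min\{G(u)/p,\,G(-u)\}\le\frac{(1-p)\phi(u)}{p+(1-p)\Phi(u)},$$
which uses $\Phi(-u)G(u)+\Phi(u)G(-u)=\phi(u)$. Thus $c_0/c_*\to\infty$ as $p\to0$.

## 4. Preliminary lemmas and propositions

**4.1. Preliminaries.** We always write $s=n^{-1/2}$. Positive constants $c,C$ depend only on the model and may change from line to line. Constants $c_\varepsilon,C_\varepsilon$ may also depend on a small fixed $\varepsilon\in(0,1/4)$. Inequalities involving $N$ are asserted for $N$ sufficiently large.

We have $D\le C$. Taking $A=\mathscr X$ in (4) gives $\lambda\le C$ and $\mathcal R\le C$. The function $\mathcal R$ is nonincreasing in $f$, so $\Lambda$ is nondecreasing. Adding $\{\zeta\le a\}$ to a set cannot increase $D$ or decrease $J$. The set in (4) contains $\{\zeta\le a\}$ whenever $\pi$ has a density on $\Theta$.

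For the lower bound we allow an additional free observation $V_k\sim N(\theta e_k,e_k)$ at step $k$. Here $e_k\in[0,1]$ is $\mathscr F_{k-1}$-measurable, and the noise is independent of everything else. This observation is included in $\mathscr F_k$, in the log-likelihood $\ell_k$ and in $\hat\theta_k$, and it adds $e_k$ to $T_k$. A *design* is a policy with such a sequence $(e_k)$, possibly zero, for which $T_k\to\infty$ almost surely under every $\theta\in\Theta_1$.

Let $\mathscr G_k=\mathscr F_k\vee\sigma(X_{k+1})$. Since $T_{k+1}$ is $\mathscr G_k$-measurable,
$$\tau(n)=\min\{k\ge0:T_{k+1}>n\}$$
is a stopping time for $(\mathscr G_k)$, and $n-C\le T_{\tau(n)}\le n$. The observed information $I_k=-\ell_k''$ satisfies $c(T_k-1)\le I_k\le CT_k$ on $\Theta_1$.

Fix $d_0>0$ with $[a-2d_0,b+2d_0]\subset\Theta_1$, and put $\Theta_0=[a-d_0,b+d_0]$. Choose $\eta=\eta(\varepsilon)\in(0,d_0]$ so that
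$$\iota(x,u)\le(1+\varepsilon/4)\,\iota(x,v)\quad\text{whenever }|u-v|\le3\eta. \tag{8}$$

**LEMMA 1.** *The following hold uniformly over designs and $\theta\in\Theta_0$.*

(i) *For $n\ge C$ and $d>0$, $P_\theta\{\sup_{k\ge\tau(n)}|\hat\theta_k-\theta|>d\}\le2e^{-cnd^2}$.*

(ii) *Let $\Omega_n$ be the event that $|\hat\theta_k-\theta|\le\eta$ for all $k\ge\tau(n)$, and that $|I_{\tau(n)}(u)/n-1|\le\varepsilon$ whenever $|u-\theta|\le\eta$. Then $P_\theta(\Omega_n^c)\le C_\varepsilon e^{-c_\varepsilon n}$, and*
$$P_\theta\{|\hat\theta_{\tau(n)}-\theta|\ge d,\ \Omega_n\}\le2e^{-(1-\varepsilon)nd^2/2}.$$

(iii) *$(\hat\theta_{\tau(n)}-\theta)/s$ converges in distribution to $Z$ as $n\to\infty$.*

**LEMMA 2.** *Let $\ell$ be a function on $\Theta_1$ or $\mathbb R$, with $-\ell''\ge cn$ and maximizer $y$. Let $\pi$ have density proportional to $\xi e^\ell$ on $\Theta$, and let $[y]$ be the point of $\Theta$ nearest to $y$.*

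(i) *$\pi\{|\theta-[y]|>us\}\le Ce^{-cu^2}$ for $u>0$. Uniformly in $x$,*
$$\bar\mu(x,\pi)=\bar w(x,\pi)\{[y]-\zeta(x)\}+O(s),$$
$$m_x(\pi):=\min\left\{\int\mu^+d\pi,\int\mu^-d\pi\right\}=O(s).$$

(ii) *Suppose that $n\to\infty$, that $(y-z)/s\to u$ for some $z\in(a,b]$, and that $-\ell''/n\to1$ uniformly within distances $O(s)$ of $y$. Under $\pi$, $(\theta-z)/s$ converges in distribution, and with its moments, to $u+Z$. If $z=b$, the limit is instead $u+Z$ conditioned to be negative.*

Both lemmas are proved in the Appendix.

**4.2. A lower bound for all policies.** Put $\mathcal E=1$ if $H(a)>0$, and $\mathcal E=L$ otherwise. We write $\Delta_n$ for an error term of the form
$$\Delta_n=C_\varepsilon\min\left\{1,\frac{e^{-c_\varepsilon n}}{H(a)+N^{-2}}\right\},\qquad\text{so that}\qquad\int_1^\infty\Delta_n\,dn\le C_\varepsilon\mathcal E.$$
The denominator in (6) may be very small, so weak convergence to a normal experiment is not sufficient. The next two proofs compare densities multiplicatively instead.

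**PROPOSITION 1.** $R_\alpha^*\ge(1-C\varepsilon)\Lambda(N/L^2)-C_\varepsilon\mathcal E$.

PROOF. *Step 1: a fixed level of information.* Take any design, $n\ge C_\varepsilon$ and $f\ge N^{-2}$. Write $\tau=\tau(n)$ and $n'=(1+\varepsilon)^2n$. We claim that every $\mathscr G_\tau$-measurable set $A$ satisfies
$$E\frac{D(A,\theta)}{J(A,\hat\theta_\tau)+f}\ge(1-C\varepsilon)\mathcal R(n',f)-\Delta_n. \tag{9}$$

For $y\in\Theta_0$, let $\Gamma_y\in\mathscr G_\tau$ be the event that $|\hat\theta_\tau-y|\le\varepsilon s$ and $I_\tau\le(1+\varepsilon)n$ on $[y-\eta,y+\eta]$. By Lemma 1,
$$P_y(\Gamma_y)\ge(1-\varepsilon)\,2\varepsilon/\sqrt{2\pi}.$$
On $\Gamma_y$ the maximizer is interior. For $|\theta-y|\le\eta$ we therefore have
$$\ell_\tau(\theta)-\ell_\tau(y)\ge\ell_\tau(\theta)-\ell_\tau(\hat\theta_\tau)\ge-\tfrac12(1+\varepsilon)n(\theta-\hat\theta_\tau)^2\ge-\tfrac12n'(\theta-y)^2-\varepsilon.$$
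The last step uses $(p+q)^2\le(1+\varepsilon)p^2+(1+1/\varepsilon)q^2$.

On every sample path, $(2\varepsilon s)^{-1}\int_{\Theta_0}1_{\Gamma_y}\,dy\le1$. Insert this factor in the left side of (9), change the measure from $P_\theta$ to $P_y$, and use (8). This gives the lower bound
$$\frac{1-C\varepsilon}{2\varepsilon s}\int_{\Theta_0}E_y\left[1_{\Gamma_y}\frac{\int_{\Theta\cap[y-\eta,y+\eta]}D(A,\theta)e^{-n'(\theta-y)^2/2}\xi(\theta)\,d\theta}{J(A,y)+f}\right]dy,$$
which is at least $(1-C\varepsilon)\int\tilde r(y)\,dy$. Here $\tilde r$ is defined like $r_{n',f}$, but with $\theta$ restricted to $|\theta-y|\le\eta$. It vanishes outside $\Theta_0$.

Both minima may be restricted to sets containing $\{\zeta\le a\}$. For these sets, $J+f\ge c\{H(a)+N^{-2}\}$. The normal tail bound and $\mathcal R\le C$ then give $\int(r_{n',f}-\tilde r)\,dy\le\Delta_n$. This proves (9).

*Step 2: passing through all levels.* Let $M=N/L^2$. Given a policy $\delta$, supply free observations with $e_k=\min(1,T_{k-1}/M)$, and let the policy ignore them. This is a design with the same regret.

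While $T_{k-1}\le M$, we have $T_k\ge(1+1/M)T_{k-1}$. Hence $T_K>M$ for $K=\lceil2ML\rceil$, and $\alpha^K\to1$. Given $\theta$ and $\mathscr F_{k-1}$, the increment $T_k-T_{k-1}$ has mean $J(A_k,\hat\theta_{k-1})+e_k$. Also, $\tau(n)=k-1$ exactly when $T_{k-1}\le n<T_k$, and then $e_k\le n/M$. Consequently
$$\begin{aligned}R_\alpha(\delta)&\ge\alpha^KE\sum_{k\le K}\frac{D(A_k,\theta)(T_k-T_{k-1})}{J(A_k,\hat\theta_{k-1})+e_k}\\
&\ge\alpha^K\int_1^ME\frac{D(A_{\tau(n)+1},\theta)}{J(A_{\tau(n)+1},\hat\theta_{\tau(n)})+n/M}\,dn.\end{aligned}$$
Apply (9), use $\mathcal R(n',n/M)\ge\mathcal R(n',n'/M)$, and change the variable to $n'$. The omitted initial range contributes at most $C_\varepsilon$ to $\Lambda(M)$. □

**4.3. An upper bound for $\delta^*$.**

**PROPOSITION 2.** $R_\alpha(\delta^*)\le(1+C\varepsilon)\Lambda(NL^2)+C_\varepsilon\mathcal E$.

PROOF. Now let $M=NL^2$ and $e_k=0$. Take $K=\lfloor cM\rfloor$, with $c$ so small that $T_K\le M$ always. Steps after $K$ cost at most $CN\alpha^K=o(1)$. To analyze the first $K$ steps, we may treat every later patient with the new treatment, which produces a design.

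By (4), the regret of the first $K$ steps is $E\sum_{k\le K}\lambda_k\omega_k$, where
$$\omega_k=\alpha^{k-1}(T_k-T_{k-1}+f_k).$$
Let $\mathcal K_n=\{k\le K:n<T_k\le(1+\varepsilon)n\}$ and $S(n)=\sum_{k\in\mathcal K_n}\lambda_k\omega_k$. For $n\ge n_0$, with $n_0=n_0(\varepsilon)$ large,
$$\sum_{k\in\mathcal K_n}\omega_k\le\varepsilon n+C+\frac{N(1+\varepsilon)n}{M}\le(1+\varepsilon)\varepsilon n. \tag{10}$$
Similarly, the steps with $T_k\le2n_0$ have total weight at most $C_\varepsilon$. Every other step belongs to $\mathcal K_n$ for an interval of values $n\in[n_0,M]$ of logarithmic length $\ln(1+\varepsilon)$. Hence
$$R_\alpha(\delta^*)\le C_\varepsilon+\frac1{\ln(1+\varepsilon)}\int_{n_0}^ME\,S(n)\,\frac{dn}n. \tag{11}$$

Fix $n\ge n_0$ and put $n'=(1-2\varepsilon)n$. Let $\tilde\theta=\hat\theta_{\tau(n)}+\varepsilon sU$, where $U$ is independent and uniform on $[-1,1]$. We claim that
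$$P_\theta\{\tilde\theta\in dy,\ \Omega_n\}\le(1+C\varepsilon)\phi_{n'}(y-\theta)\,dy. \tag{12}$$
With $Z_n=(\hat\theta_{\tau(n)}-\theta)/s$, this amounts to
$$(2\varepsilon)^{-1}P_\theta\{|Z_n-u|\le\varepsilon,\ \Omega_n\}\le(1+C\varepsilon)\phi(u)e^{\varepsilon u^2}.$$
For $|u|\ge C_\varepsilon$, it follows from the bound $\varepsilon^{-1}e^{-(1-\varepsilon)(|u|-\varepsilon)^2/2}$ given by Lemma 1(ii). For the remaining $u$, Lemma 1(iii) bounds the left side by $\phi(u)e^{\varepsilon|u|}+o(1)$, uniformly as $n\to\infty$. Since $|u|\le u^2+1/4$, (12) holds if $n_0$ is large enough.

Let $A(y)$ be the set (4) that attains $r_{n',n'/M}(y)$. For $k\in\mathcal K_n$ we have $k-1\ge\tau(n)$ and $f_k\ge n'/M$. The set $A(\tilde\theta)$ is thus a competitor in the minimum that defines $\lambda_k$. The weight $\omega_k1\{k\in\mathcal K_n\}$ is $\mathscr G_{k-1}$-measurable, and the posterior given $\mathscr G_{k-1}$ and $U$ is $\pi_{k-1}$. Therefore
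$$E\,S(n)\le E\sum_{k\in\mathcal K_n}\omega_k\frac{D(A(\tilde\theta),\theta)}{J(A(\tilde\theta),\hat\theta_{k-1})+n'/M}.$$
On $\Omega_n$ we have $|\hat\theta_{k-1}-\tilde\theta|\le3\eta$, so (8), (10) and (12) apply. Off $\Omega_n$, the fraction is at most $C/\{H(a)+N^{-2}\}$. Since also $S(n)\le C\varepsilon n$, we obtain
$$E\,S(n)\le\varepsilon n\{(1+C\varepsilon)\mathcal R(n',n'/M)+\Delta_n\}.$$
Substitution in (11) finishes the proof. □

**4.4. The homogeneous normal problem.** Let $\rho(y)=\rho_{n,f}(y)$ be the price (3) when $\mu(x,\theta)=\theta-\zeta(x)$, $\iota=1$, and $\pi=N(y,1/n)$ on the whole line. Put $h=H+f$ and
$$m(y)=\int sG(-|z-y|/s)\,dH(z),\qquad q(y)=\int\Phi\big((y-z)/s\big)\,dH(z).$$
Thus $m(y)$ is the smallest possible numerator in (4) for this problem.

**LEMMA 3.** *For $n\ge1$ and $f\ge N^{-2}$:*

(i) $\int_y^{y+\rho(y)}h(u)\,du=m(y)$.

(ii) $\rho\le s^2q'/(q+f)$.

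(iii) $\rho\le Cs\sqrt L$ *and* $s^2q'\le CLm+N^{-5}$.

(iv) *For $u<v$,* $\ln\{h(v)/h(u)\}\le Cn\int_{u-sL}^{v+sL}\rho(y)\,dy$.

PROOF. Part (i) is (3), rewritten using $G(u)=u^++G(-|u|)$.

For (ii), average the inequality $\bar D(A,\pi)\ge\rho\{F(A)+f\}$ over the random set $A=\{\zeta\le y+sZ\}$. Its mean mass is $q(y)$. With $u=(y-z)/s$, a patient with $\zeta=z$ has mean loss
$$s\{\Phi(u)G(-u)+\Phi(-u)G(u)\}=s\phi(u).$$
The total mean loss is therefore $s^2q'(y)$.

For (iii), use (ii) together with the following bounds. If $u^2\le10L$, then $\phi(u)\le C\sqrt L\,\Phi(u)$ and $\phi(u)\le CL\,G(-|u|)$. Otherwise $\phi(u)\le N^{-5}$.

For (iv), consider dyadic intervals $B=(id,(i+1)d]$ of length $d=d_B=2^js$, where $i\in\mathbb Z$ and $j\ge0$. Let $g(B)$ be the increment of $\ln h$ over $B$. If $y\in B-2d$ and $\rho(y)<d$, part (i) gives
$$\rho(y)h(id)\ge m(y)\ge\{h((i+1)d)-h(id)\}\,sG(-3d/s).$$
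Hence
$$\rho\ge\min\{d,\ (e^{g(B)}-1)sG(-3d/s)\}\quad\text{on }B-2d. \tag{13}$$

Choose $K_0\ge1$ with $(e^{K_0x^2}-1)G(-3x)\ge x$ for all $x\ge1$. Call $B$ *heavy* if $g(B)\ge K_0nd_B^2$. A heavy interval has length at most $s\sqrt{3L}$, because $g(B)\le\ln(1+1/f)\le3L$. By (13), it satisfies $\rho\ge d_B$ on $B-2d_B$.

Cover $(u,v]$ by the dyadic intervals of length $s$ that meet it. For one that is not heavy, (13) gives $\rho\ge cs\,g(B)$ on $B-2s$. These intervals therefore contribute at most $Cn\int\rho$ to the increment of $\ln h$.

Replace each of the others by the largest heavy interval containing it. The resulting intervals are disjoint. They satisfy $g(B)\le4K_0nd_B^2$, because their parents are not heavy. A point lies in $B-2d_B$ for at most one $B$ of each length, so summing a geometric series gives
$$\sum_Bd_B1_{B-2d_B}\le2\rho.$$
Integration yields $\sum_Bg(B)\le8K_0n\int\rho$. All the shifted intervals lie in $[u-sL,v+sL]$. □

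We record how $r=r_{n,f}$ compares with $\rho$ when $f\ge N^{-2}$. Conditions 1–3 give $r\le C\rho$ everywhere. For $y\in[a+sL,b-sL]$, the values $\theta\notin\Theta$ contribute less than $N^{-5}$ to any homogeneous numerator. Hence, for such $y$,
$$\text{every numerator in (6) is at least }c\,m(y)-N^{-5},\qquad r(y)\ge c\rho(y)-N^{-3}. \tag{14}$$

Next, let $y\le a\le\theta$ and $y'\in[a,a+s]$. Then $(\theta-y)^2\ge(\theta-y')^2+(a-y)^2-s^2$, so $r(y)\le Ce^{-n(a-y)^2/2}\rho(y')$. It follows that $\int_{-\infty}^ar\le C\int_a^{a+s}\rho$. With Lemma 3(ii), we obtain for $v\ge a+s$
$$n\int_{-\infty}^vr\,dy\le C\ln\frac{q(v)+f}{q(a)+f},\qquad n\int_v^\infty r\,dy\le C\ln\frac1{q(v)}. \tag{15}$$

**4.5. Evaluation when $H(a)>0$.** We treat two settings together.

* Setting (G): $y\sim N(\theta,1/n)$, $\pi=\pi_{n,y}$ and $\lambda=\lambda(\pi,y,f)$.
* Setting (M): the myopic rule is used, $y=\hat\theta_{\tau(n)}$, $\pi=\pi_{\tau(n)}$ and $\lambda=f=0$.

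The myopic rule is a design, because it always gives the new treatment when $\zeta\le a$. In both settings put
$$A=\{x:\bar\mu(x,\pi)+\lambda\iota(x,y)>0\},\qquad Q_n=nE\frac{D(A,\theta)}{J(A,y)+f}.$$
In (G), $Q_n=n\mathcal R(n,f)$.

**PROPOSITION 3.** *Let $H(a)>0$. Then $Q_n\le C$. As $n\to\infty$ and $f\to0$, $Q_n\to c_*$ in* (G) *and $Q_n\to c_0$ in* (M).

PROOF. We have $J(A,y)\ge c$. In (G), using the myopic set in (4) and applying Lemma 2 gives $\lambda\le Cs$. Put $\xi=0$ outside $\Theta$ and substitute $\theta=\zeta(x)+sv$. Then
$$Q_n=\iint\xi(\theta)w(x,\theta)|v|\,E_\theta\left[\frac{1\{1_A(x)\ne1_{v>0}\}}{J(A,y)+f}\right]dv\,dF(x). \tag{16}$$
By Lemma 2(i), the event in the numerator implies
$$|y-\theta|\ge|[y]-\theta|\ge(|v|-C)s.$$
The normal tail bound, or Lemma 1(i), then bounds the integrand by $C|v|e^{-cv^2}$. This proves boundedness and permits dominated convergence. Patients with $\zeta\le a$ contribute nothing, and those with $\zeta>b$ contribute nothing in the limit.

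Fix $v$ and $z=\zeta(x)\in(a,b]$. Under $P_\theta$, the variable $(y-z)/s$ converges in distribution to $v+Z$. The curvature hypothesis of Lemma 2(ii) holds exactly in (G), and in probability in (M) by Lemma 1(ii). It thus suffices to examine sequences that satisfy this hypothesis and have $(y-z)/s\to u\ne0$. Along such a sequence, Lemma 2 gives the following for each patient $x'$.

* If $\zeta(x')\ne z$, then $m_{x'}(\pi)=o(s)$ and $|\bar\mu|/s\to\infty$. Eventually $x'\in A$ if and only if $\zeta(x')<z$.
* If $\zeta(x')=z<b$, then $\bar\mu/s\to uw(x',z)$ and $m_{x'}(\pi)/s\to w(x',z)G(-|u|)$.
* If $\zeta(x')=z=b$, then $m_{x'}(\pi)=0$ and $\bar\mu/s$ has a negative limit.

In (G), equation (3) can be written as
$$\int\{(\bar\mu+\lambda\iota)^+-(\bar\mu)^+\}\,dF+\lambda f=\int m_{x'}(\pi)\,dF(x').$$
Divide by $s$. For each fixed value of $\lambda/s$, both sides converge by bounded convergence, and the limit on the left is strictly increasing. Hence $\lambda/s\to\lambda_z(u)$ if $z\in\mathcal Z$, and $\lambda/s\to0$ otherwise. In particular, $z=b$ contributes nothing in either setting.

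Suppose that $z<b$, and that either $z\notin\mathcal Z$ or we are in (M). In the limit, the patients with $\zeta=z$ belong to $A$ exactly when $u>0$. The integrand of (16) therefore tends to
$$\xi(z)w(x,z)|v|\Phi(-|v|)/J_-(z)\quad(v>0),\qquad \xi(z)w(x,z)|v|\Phi(-|v|)/J_+(z)\quad(v<0).$$
Integration gives $c_0$ in (M), and the first term of $c_*$ in (G).

It remains to treat $z\in\mathcal Z$ in (G). Let $\bar D_z$ be the part of $\bar D(A,\pi)$ due to $\{\zeta=z\}$. With $y=z+su$, these patients contribute
$$\int p_n(y)\,\frac{\bar D_z/s}{J(A,y)+f}\,du$$
to $Q_n$. Every other patient has posterior loss at most $m_{x'}(\pi)+\lambda\iota\le Cs$, and this loss is $o(s)$ by the first item above. Hence $\bar D(A,\pi)-\bar D_z=o(s)$, and by (4) the integrand tends to $\xi(z)\lambda_z(u)$. It is dominated by the integrable function
$$u\mapsto C\int|v|\,\phi(u-v)\,1\{|u-v|\ge|v|-C\}\,dv.$$
Each atom contributes at most $CF\{\zeta=z\}$, so the limits may be summed over $\mathcal Z$. □

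**4.6. Growth of $\Lambda$ when $H(a)=0$.**

**PROPOSITION 4.** *Let $H(a)=0$. Then*
$$\Lambda(N/L^2)\sim\Lambda(NL^2),\qquad\Lambda(N)/L\to\infty,\qquad\Lambda(N)=O(L^2).$$
*If $z_0>a$, then also $\Lambda(N)\ge cL^2$.*

PROOF. Put $M=N/L^2$, $K=L^6$ and $\chi(n)=H(a+n^{-1/2})$. Define
$$n_1=\inf\{n\ge1:\chi(n)\le Kn/N\},\qquad L_1=\ln(N/n_1)\in[\ln K,L].$$
Since $\chi$ is nonincreasing,
$$\chi(n)\ge\max\{Kn/N,\,e^{-L_1}\}\quad(1\le n<n_1),\qquad \chi(n/K)\le n/N\quad(n>Kn_1). \tag{17}$$
Fix $z_1\in(z_0,b)$. Then $q(z_1)\ge H(z_1)/2>0$. Also $q(a)\ge\Phi(-1)\chi(n)$.

*Step 1: lower bounds.* For $K\le n\le M$, apply (14) and Lemma 3(iv) with $u=a+2sL$ and $v=z_1$. This gives
$$n\mathcal R(n,n/M)\ge c\ln\frac1{\chi(n/K)+n/M}-C.$$
The right side tends to infinity uniformly on $N^{1/3}\le n\le N^{2/3}$, so $\Lambda(M)/L\to\infty$. Integrating its positive part over $n>Kn_1$ and using (17) gives
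$$\Lambda(M)\ge c\{(L_1-C\ln L)^+\}^2.$$
If $z_0>a$, then $n_1$ is bounded, and so $\Lambda(M)\ge cL^2$. In general, by considering $L_1\le\sqrt L$ and $L_1>\sqrt L$ separately, we obtain
$$L+L_1\ln L=o(\Lambda(M)). \tag{18}$$

*Step 2: a crude upper bound.* Put $f=n/M$ and $f'=n/(NL^2)$. By (17), $\chi(n)+f'\ge e^{-L_1}/L^2$. So (15) gives
$$n\mathcal R(n,f')\le CL_1,\qquad1\le n\le NL^2. \tag{19}$$
This proves $\Lambda(NL^2)=O(L^2)$.

*Step 3: comparison of the two horizons.* By (18), it remains to prove
$$\Lambda(NL^2)\le(1+1/L)\Lambda(M)+O(L+L_1\ln L). \tag{20}$$
By (19), the ranges $[1,K]$, $[n_1,Kn_1]$ and $[M,NL^2]$ of $n$ contribute $O(L_1\ln L)$. For any other $n$, let
$$v=\sup\{y\le z_1:\ y\le a+sL\ \text{ or }\ q(y)\le L^3f\}.$$
We split the integral of $r_{n,f'}$ at $v$ and at $z_1$.

By (15), the part $y\ge z_1$ is $O(1/n)$, and contributes $O(L)$ to $\Lambda(NL^2)$.

For the part $y\le v$, note that $q(a+sL)\le H(a+2sL)+\Phi(-L)$. Hence $q(v)+f'\le\chi(n/K)+Kn/N$, and (15) gives
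$$n\int_{-\infty}^vr_{n,f'}\,dy\le C+C\ln\frac{\chi(n/K)+Kn/N}{\chi(n)+f'}.$$
For $n>Kn_1$, this is $O(\ln L)$ by (17), on a range of logarithmic length at most $L_1$. For $K<n<n_1$, it is at most $C+C\ln\{\chi(n/K)/\chi(n)\}$. If this range is nonempty, telescoping gives
$$\int_K^{n_1}\ln\frac{\chi(n/K)}{\chi(n)}\,\frac{dn}n\le\int_{n_1/K}^{n_1}\ln\frac1{\chi(n)}\,\frac{dn}n\le L_1\ln K.$$
So the part $y\le v$ contributes $O(L+L_1\ln L)$.

Finally, let $v<y<z_1$, and let $A$ attain $r_{n,f}(y)$. If $J(A,y)\ge Lf$, the same set shows that $r_{n,f'}(y)\le(1+1/L)r_{n,f}(y)$. Otherwise (14) gives $m(y)\le C\{Lf\,r_{n,f}(y)+N^{-5}\}$. Since $q(y)>L^3f$, parts (ii) and (iii) of Lemma 3 then give
$$r_{n,f'}(y)\le C\,\frac{Lm(y)+N^{-5}}{L^3f}\le r_{n,f}(y)+N^{-3}.$$
Integration over $y$ and $n$ proves (20). □

## 5. Proof of the theorems

**5.1. Proof of Theorem 1.** Suppose first that $H(a)>0$. By Proposition 3, $n\mathcal R(n,n/M)$ is bounded and tends to $c_*$ uniformly on $\ln M\le n\le M/\ln M$, as $M\to\infty$. Hence
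$$\Lambda(M)\sim c_*\ln M, \tag{21}$$
where $c_*>0$ by Condition 4. If $H(a)=0$, we use Proposition 4 instead. In either case,
$$\Lambda(N/L^2)\sim\Lambda(N)\sim\Lambda(NL^2),\qquad\mathcal E=o(\Lambda(N)).$$
Propositions 1 and 2 now give
$$1-C\varepsilon\le\liminf\frac{R_\alpha^*}{\Lambda(N)}\le\limsup\frac{R_\alpha(\delta^*)}{\Lambda(N)}\le1+C\varepsilon.$$
Let $\varepsilon\to0$. □

**5.2. Proof of Theorem 2.** The formula for $R_\alpha^*$ follows from Theorem 1 and (21). For the myopic rule, the time change in the proof of Proposition 1, now with $e_k=0$, gives
$$R_\alpha(\delta^0)=\int_1^\infty nE\left[\alpha^{\tau(n)}\frac{D(A_{\tau(n)+1},\theta)}{J(A_{\tau(n)+1},\hat\theta_{\tau(n)})}\right]\frac{dn}n.$$
Each patient with $\zeta\le a$ raises $T_k$ by at least $c$, so $E_\theta\tau(n)\le Cn$. Thus $\alpha^{\tau(n)}\to1$ in probability, uniformly in $\theta$ and $n\le N/L$. Inserting this factor in (16) leaves the limit unchanged. The coefficient of $dn/n$ therefore tends to $c_0$ uniformly on $L\le n\le N/L$.

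Since $\tau(n)\ge cn-C$, this coefficient is always at most $C\alpha^{cn}$. The remaining values of $n$ thus contribute $O(\ln L)$. Hence $R_\alpha(\delta^0)\sim c_0L$.

The contributions to $c_*$ and $c_0$ from outside $\mathcal Z$ are equal. For $z\in\mathcal Z$, equation (7) gives
$$\lambda_z(u)=\frac{W(z)G(-u)}{J_+(z)}\quad(u\ge0),\qquad\lambda_z(u)\le\frac{W(z)G(u)}{J_-(z)}\quad(u<0).$$
The inequality is strict near $0$, because $\lambda_z$ is continuous and $J_-(z)<J_+(z)$. Therefore
$$\int\lambda_z(u)\,du<\frac{W(z)}4\left\{\frac1{J_-(z)}+\frac1{J_+(z)}\right\}.$$
Every atom in $(a,b)$ thus contributes strictly less to $c_*$ than to $c_0$. □

**5.3. Proof of Theorem 3(i) and (ii).** The statements about $R^*_\alpha$ follow from Theorem 1 and Proposition 4.

Let $z_0>a$ and use the myopic rule. We claim that $F(A_k)=0$ with positive probability for some $k$. This property does not depend on the parameter, because the laws on $\mathscr F_k$ are mutually absolutely continuous.

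Suppose that the claim is false. The set $A_k$ changes only when a response is observed, so there are almost surely infinitely many responses. The rule is then a design. For $\theta\in(a,z_0)$, Lemmas 1(i) and 2(i) show that $A_{\tau(n)+1}\subset\{\zeta<z_0\}$ with $P_\theta$-probability tending to one. This set is $F$-null, which is a contradiction.

On the event $\{F(A_k)=0\}$, the new treatment is almost surely never used again. Hence
$$R_\alpha(\delta^0)\ge N\alpha^{k-1}\int_{z_0}^b\nu(\theta)P_\theta\{F(A_k)=0\}\,\xi(\theta)\,d\theta\ge cN.$$
The bound $R_\alpha(\delta^0)\le CN$ follows from $D\le C$. □

**5.4. Proof of Theorem 3(iii).** Translate the parameter so that $z_0=0$. We use two standard consequences of regular variation (Bingham, Goldie and Teugels, 1987, Chapter 1). As $u\downarrow0$, we have $H(u)=u^{\beta+o(1)}$, and $H(u')/H(u)\to1$ whenever $u'/u\to1$.

With $n=N^t$,
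$$\frac{\Lambda(N)}{L^2}=\int_0^1\frac{n\mathcal R(n,n/N)}L\,dt. \tag{22}$$
The integrand is bounded by (19), so it suffices to find its limit for fixed $t\in(0,1)$. Put
$$r=r_{n,n/N},\qquad f=\frac n{N\iota_0},\qquad\rho=\rho_{n,f},\qquad\gamma=(1-t-\beta t/2)^+.$$
Uniformly for $s\le u\le2sL$,
$$\ln\{h(u)/f\}=\gamma L+o(L). \tag{23}$$

*Step 1: localization.* By (15), $n\int_{1/L}^\infty r\le C\ln\{2/H(1/L)\}=o(L)$. If $a<0$, the values $y<-1/L$ contribute $o(1)$ to both $n\int r$ and $n\int\rho$, by Lemma 3(ii). If $a=0$, the values $y<sL$ contribute $o(L)$ to $n\int r$, by (15) and (23).

The remaining range is $[-1/L,1/L]$ if $a<0$, and $[sL,1/L]$ if $a=0$. We claim that, uniformly on this range,
$$r(y)=\{\kappa+o(1)\}\rho(y)+O(N^{-3}). \tag{24}$$
Here $p_n(y)\ge c$, so both prices are $O(s\sqrt L)$ by Lemma 3(iii). By (4) and Lemma 2(i), both minimizing sets lie in $\{\zeta\le2/L\}$. For all such sets, $J(A,y)=\{\iota_0+o(1)\}F(A)$.

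The values $|\theta-y|>sL$ contribute $O(N^{-5})$ to either numerator. For the other $\theta$, only patients with $0\le\zeta\le2/L$ cause a loss, and for them $\xi w=\xi(0)w_0+o(1)$. This proves (24).

*Step 2: the range $y\le sL$.* We show that
$$n\int_{-\infty}^{sL}\rho\,dy=\gamma L+o(L). \tag{25}$$
The upper bound follows from Lemma 3(ii), the inequality $q(sL)\le H(2sL)+\Phi(-L)$, and (23).

For the lower bound we may assume $\gamma>0$. Let $0<\gamma'<\gamma$, and let $y=-us$ with $0<u\le\sqrt{2\gamma'L}$. Then
$$m(y)\ge sH(s)G(-u-1)\ge sfN^{\gamma-\gamma'-o(1)}>sfu=\int_y^0h.$$
Lemma 3(i) gives $\rho(y)\ge us$. These values of $y$ therefore contribute at least $\gamma'L$, which proves (25).

*Step 3: the range $sL\le y\le1/L$.* We have $h(y')/h(y)\to1$ uniformly for $sL/2\le y\le2/L$ and $|y'-y|\le sL^{2/3}$. Parts (i) and (iii) of Lemma 3 thus give $\rho=\{1+o(1)\}m/h$ on the present range. By Fubini's theorem,
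$$\int_{sL}^{1/L}\frac mh\,dy=\int\left[\int_{sL}^{1/L}\frac{sG(-|z-y|/s)}{h(y)}\,dy\right]dH(z).$$
Pairs with $|z-y|>sL^{2/3}$ contribute at most $CNs^2e^{-cL^{4/3}}=o(s^2)$. For the other pairs, $h(y)$ may be replaced by $h(z)$ at the cost of a factor $1+o(1)$.

Now $\int_{\mathbb R}sG(-|z-y|/s)\,dy=s^2/2$. Up to $o(s^2)$, the last display therefore lies between the values of $\{\frac12+o(1)\}s^2\int dH/h$ over $(2sL,1/(2L)]$ and over $(sL/2,2/L]$. On these intervals the relative jumps of $h$ tend to zero uniformly, so $\int dH/h$ is $1+o(1)$ times the increment of $\ln h$. At the upper endpoints $\ln h=o(L)$. At the lower endpoints (23) applies, with $\ln f=-(1-t)L+O(1)$. Hence
$$n\int_{sL}^{1/L}\rho\,dy=\tfrac12(1-t-\gamma)L+o(L). \tag{26}$$

*Step 4: integration over $t$.* By (24)–(26), the integrand of (22) tends to $\frac\kappa2(1-t+\gamma)$ if $z_0>a$, and to $\frac\kappa2(1-t-\gamma)$ if $z_0=a$. Since $\int_0^1\gamma\,dt=1/(\beta+2)$,
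$$\frac{\Lambda(N)}{L^2}\to\kappa\left\{\frac14\pm\frac1{2(\beta+2)}\right\},$$
with the plus sign if $z_0>a$ and the minus sign if $z_0=a$. Theorem 1 completes the proof. □

## Appendix

**Proof of Lemma 1.** Suppose that $\hat\theta_k\ge\theta+d$. By concavity, $\ell_k'(\theta+d)\ge0$, and so
$$\ell_k(\theta+d)-\ell_k(\theta)\ge\tfrac12d^2\min_{[\theta,\theta+d]}I_k.$$
Under $P_\theta$, the exponential of the left side is a nonnegative martingale with mean one. By Ville's inequality, it ever reaches a level $x$ with probability at most $1/x$. Hence, for every $j>0$,
$$P_\theta\left\{\text{for some }k:\ \hat\theta_k\ge\theta+d\text{ and }\min_{[\theta,\theta+d]}I_k\ge j\right\}\le e^{-jd^2/2}.$$
The same holds to the left of $\theta$. Taking $j=cn$ proves (i). Taking $j=(1-\varepsilon)n$ proves the last assertion of (ii), whose event is empty when $d>\eta$.

To bound $P_\theta(\Omega_n^c)$, let $\varepsilon'$ be a sufficiently small multiple of $\varepsilon$, and let $n\ge C_\varepsilon$. The steps $k\le\tau(\varepsilon'n)$ contribute at most $\varepsilon n/8$ to each of $T_{\tau(n)}$ and $I_{\tau(n)}(u)$. By (i), outside an event of probability at most $2e^{-c\varepsilon'n\eta^2}$, we have $|\hat\theta_k-\theta|\le\eta$ for all $k\ge\tau(\varepsilon'n)$. For $|u-\theta|\le\eta$, the later increments of $T_k$ and $I_k(u)$ then agree within a factor $1+\varepsilon/4$, by (8). Since $|T_{\tau(n)}-n|\le C$, this proves (ii).

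For (iii) we use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It gives a standard normal limit when the conditional variances sum to $1+o_P(1)$ and the conditional fourth moments sum to $o_P(1)$.

Take any sequence of designs and parameters. The score $\ell_k'(\theta)$ is a $(\mathscr G_k)$-martingale with predictable variation $I_k(\theta)$. By (ii), $I_{\tau(n)}(\theta)/n\to1$ in probability. The centered statistic $t(x,Y)$ has moment generating function at most $e^{Cd^2}$ at $|d|\le d_0$. The conditional fourth moment of the $k$th score increment is therefore at most $C(\delta_k+e_k)$. Up to time $\tau(n)$, these bounds sum to at most $Cn$. Hence $s\,\ell'_{\tau(n)}(\theta)$ is asymptotically standard normal.

With probability tending to one the maximizer is interior. In that case
$$\ell'_{\tau(n)}(\theta)=I_{\tau(n)}(u)(\hat\theta_{\tau(n)}-\theta)$$
for an intermediate point $u$. Part (ii), applied for every $\varepsilon$, completes the proof. □

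**Proof of Lemma 2.** On each side of $[y]$ within $\Theta$, the function $\ell(\theta)+cn(\theta-[y])^2/2$ is nonincreasing in $|\theta-[y]|$. Under the density proportional to $e^\ell$, the distance $|\theta-[y]|$ is thus stochastically smaller than $|Z|/\sqrt{cn}$. Multiplying the density by $\xi$ changes probabilities by a bounded factor. This gives the tail bound.

The formula for $\bar\mu$ follows on writing $\theta-\zeta=([y]-\zeta)+(\theta-[y])$. If $\zeta(x)\ge[y]$, then $\mu^+\le C|\theta-[y]|$. Otherwise the same bound holds for $\mu^-$. This proves (i).

In (ii), $y$ is eventually an interior maximizer. The unnormalized density of $v=(\theta-z)/s$ is
$$\xi(z+sv)\exp\{\ell(z+sv)-\ell(y)\}\,1\{z+sv\in\Theta\}.$$
It converges to $\xi(z)e^{-(v-u)^2/2}$, restricted to $v\le0$ if $z=b$. For large $n$ it is bounded by a constant multiple of $e^{-cv^2}$. Dominated convergence gives the result. □
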